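\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Obs}[Thm]{Observation}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cut}{cut}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title{A Simple PTAS for Minimum Consensus Clustering\\
with a Fixed Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus Clustering asks for a partition that disagrees as little as possible
with a list of given partitions. Bonizzoni, Della Vedova and Dondi showed that,
if the output may have at most $k$ sets for a constant $k$, the problem has a
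randomized polynomial time approximation scheme (PTAS) and is NP-hard on three
input partitions. We give short proofs of both results. Our scheme is
deterministic, and its only subroutine is bipartite matching. Its analysis
consists of completing a square and computing the variance of a binomial
variable. Our hardness proof needs only two input partitions.
\end{abstract}

\section{Introduction}

When the same objects are clustered several times, the outcomes seldom
coincide. Genes grouped by their expression in different microarray experiments
are a typical example~\cite{FS}. \textsc{Minimum Consensus Clustering}
reconciles the outcomes by seeking one partition that has the fewest pairwise
disagreements with them. The problem is APX-hard already for three input
partitions~\cite{BDDJ}, and it can be approximated within small constant
factors~\cite{ACN,Azgor}.

Bounding the number of output sets by a constant $k$ makes approximation easier.
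The main result of Bonizzoni, Della Vedova and Dondi~\cite{BDD} is a PTAS for
this case. It adapts the scheme of Giotis and Guruswami~\cite{GG} for the
related \textsc{Minimum Correlation Clustering} problem. Instances with a large
optimum are passed to a separate scheme with additive error. On the others, the
algorithm extends a clustered sample greedily, keeps the large clusters and
recurses on the small ones, and the analysis has to track the misplaced
elements. Karpinski and Schudy~\cite{KS} gave a much faster scheme for a class
of constraint problems that includes correlation clustering with $k$ clusters.
It too relies on recursion and on an additive scheme. Coleman and
Wirth~\cite{CW} gave a PTAS for all metric weights, a class that contains the
consensus instances. They relate the problem to $k$-cut problems, and use
matchings to rebalance clusters to their required sizes.\footnote{This summary
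of~\cite{CW} is from memory and has not been checked against the full text.}

We prove the theorem of~\cite{BDD} with no additive scheme, recursion, tail
bound or rebalancing, and with no distinction between large and small clusters
or large and small optima. Once the cluster sizes are fixed, the cost is a
constant \emph{minus} the squared norm of a table of intersection sizes. As a
result, a single matching turns any estimate of the optimal table into a
clustering whose excess cost is at most the squared error of the estimate. With
$t$ samples from each optimal cluster, the expected squared error is at most
$2/t$ times the optimum. The resulting scheme is deterministic and allows any
number of input partitions.

The ingredients are known. The expression of the distance through intersection
sizes is classical~\cite{Mirkin}, and the indicator vectors that we use appear
in $k$-means heuristics for consensus~\cite{TJP}. Fixing the sizes in order to
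obtain a cut problem is the idea of~\cite{CW}. Guessing sizes and centers and
then solving an assignment problem goes back to Guttmann-Beck and
Hassin~\cite{GH}, and the sampling estimate is that of Inaba, Katoh and
Imai~\cite{IKI}. Our algorithm is essentially the scheme of Fernandez de la
Vega, Karpinski, Kenyon and Rabani~\cite{FKKR} for squared Euclidean min-sum
clustering, run on the indicator vectors and with its candidates ranked by
consensus cost. Our contribution is to show, by a direct argument, that this is
already a PTAS for the consensus problem. The proof uses no result of these
papers as a black box.

The same expression for the cost also shortens the NP-hardness reduction
of~\cite{BDD}, and lowers the number of input partitions it needs from three to
two.

\section{The problem}
\label{sec:problem}

Throughout, $V$ is a set of $n\ge 1$ elements. A partition of $V$
\emph{co-clusters} two elements if one of its sets contains both, and
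\emph{separates} them otherwise.

\begin{Def}
The \emph{distance} $d(\pi,\pi')$ between two partitions of $V$ is the number of
unordered pairs that one of them co-clusters and the other separates.
\end{Def}

A \emph{$k$-clustering} is a tuple $\cC=(C_1,\dots,C_k)$ of disjoint sets,
called \emph{clusters}, whose union is $V$. Clusters may be empty, so the
$k$-clusterings describe exactly the partitions with at most $k$ sets. An
instance of \textsc{$k$-Min-CC} is a list $\pi_1,\dots,\pi_l$ of partitions of
$V$, not necessarily distinct. The goal is a $k$-clustering $\cC$ minimizing
\[
\cost(\cC)=\sum_{j=1}^{l} d(\cC,\pi_j).
\]
As in~\cite{BDD}, \textsc{$k$-Min-CC}$(l)$ is the version in which $l$ is also
fixed, and $s(u,v)$ is the number of input partitions that co-cluster $u$ and
$v$. In particular $s(v,v)=l$.

\begin{Def}
Let $\cB$ be the list of all sets of $\pi_1,\dots,\pi_l$, where a set is listed
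once for each index $j$ such that it belongs to $\pi_j$. The \emph{profile} of
$A\subseteq V$ is the vector
\[
y(A)=\bigl(|A\cap B|\bigr)_{B\in\cB}.
\]
\end{Def}

We write $y(v)$ for $y(\{v\})$, and use the Euclidean norm and inner product.
Then $y(A)=\sum_{v\in A}y(v)$ and $\langle y(u),y(v)\rangle=s(u,v)$.

\begin{Obs}
\label{obs:cost}
Every $k$-clustering $\cC$ satisfies
\[
\cost(\cC)=\frac12\sum_{B\in\cB}|B|^2+\frac l2\sum_{i=1}^k|C_i|^2
-\sum_{i=1}^k\|y(C_i)\|^2 .
\]
\end{Obs}

\begin{proof}
The symmetric difference of $\bigcup_i C_i\times C_i$ and
$\bigcup_{B\in\pi_j}B\times B$ has $2d(\cC,\pi_j)$ elements. Hence
\[
2d(\cC,\pi_j)=\sum_{B\in\pi_j}|B|^2+\sum_i|C_i|^2
-2\sum_i\sum_{B\in\pi_j}|C_i\cap B|^2 .
\]
Sum over $j$ and divide by two.
\end{proof}

\section{The PTAS}
\label{sec:ptas}

Fix $\epsilon>0$ and let $t=\lceil 2/\epsilon\rceil$. Algorithm~\ref{alg:ptas}
guesses, by exhaustive search, the size $n_i$ of each optimal cluster and a
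sequence $T_i$ of $t$ of its elements. Elements may repeat in $T_i$, and sums
over $T_i$ count repetitions. From the guess the algorithm forms an estimate
$z_i$ of the profile of the cluster. It then finds the clustering with the
guessed sizes whose profiles are best aligned with the estimates.

\begin{algorithm}[ht]
\caption{Sample-and-Match$(k,\epsilon)$}
\label{alg:ptas}
\KwIn{Partitions $\pi_1,\dots,\pi_l$ of $V$}
\KwOut{A $k$-clustering of $V$}
$t\gets\lceil 2/\epsilon\rceil$\;
\ForEach{choice of integers $n_1,\dots,n_k\ge0$ with sum $n$ and of
$T_1,\dots,T_k\in V^t$}{
  $z_i\gets\frac{n_i}{t}\sum_{u\in T_i}y(u)$ for $1\le i\le k$\;
  Among the $k$-clusterings with $|C_i|=n_i$ for all $i$, find one, $\cC$, that
  maximizes $\sum_i\langle y(C_i),z_i\rangle$\;
}
Return the cheapest clustering found\;
\end{algorithm}

The maximization is an assignment problem. Create $n_i$ slots for cluster $i$,
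and join each $v\in V$ to each of these slots by an edge of weight
\[
\langle y(v),z_i\rangle=\frac{n_i}{t}\sum_{u\in T_i}s(u,v).
\]
The perfect matchings between $V$ and the $n$ slots yield exactly the
$k$-clusterings $\cC$ with the guessed sizes, and the weight of a matching is
$\sum_i\langle y(C_i),z_i\rangle$. The Hungarian method finds a perfect matching
of maximum weight in $O(n^3)$ operations~\cite[Chapter~17]{Schrijver}.

\subsection{Analysis of the Algorithm}

Let $\cD=(D_1,\dots,D_k)$ be an optimal $k$-clustering. In the next two lemmas
we consider only the iterations in which $n_i=|D_i|$ for all $i$. The first
lemma bounds the excess cost by the squared error of the estimates.

\begin{Lem}
\label{lem:match}
For every choice of $T_1,\dots,T_k$, the clustering $\cC$ found in that
iteration satisfies
\[
\cost(\cC)\le\cost(\cD)+\sum_i\|y(D_i)-z_i\|^2 .
\]
\end{Lem}

\begin{proof}
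For a $k$-clustering $\cA$ with cluster sizes $n_1,\dots,n_k$, put
\[
F(\cA)=\cost(\cA)+\sum_i\|y(A_i)-z_i\|^2 .
\]
Expand the squares and apply Observation~\ref{obs:cost}. The terms
$\|y(A_i)\|^2$ cancel, leaving
\[
F(\cA)=\Bigl(\frac12\sum_{B\in\cB}|B|^2+\frac l2\sum_i n_i^2
+\sum_i\|z_i\|^2\Bigr)-2\sum_i\langle y(A_i),z_i\rangle .
\]
The expression in parentheses does not depend on $\cA$, so $\cC$ minimizes $F$.
Therefore $\cost(\cC)\le F(\cC)\le F(\cD)$.
\end{proof}

The second lemma charges the squared error to the disagreements of $\cD$.

\begin{Lem}
\label{lem:sample}
For some choice of $T_1,\dots,T_k$,
\[
\sum_i\|y(D_i)-z_i\|^2\le\frac2t\cost(\cD).
\]
\end{Lem}

\begin{proof}
If $D_i$ is empty, then $z_i=y(D_i)=0$ for any $T_i$. Otherwise draw the $t$
entries of $T_i$ independently and uniformly from $D_i$. Coordinate $B$ of $z_i$
is then $n_i/t$ times a binomial variable with $t$ trials and success
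probability $p=|D_i\cap B|/n_i$. Its mean is $|D_i\cap B|$, which is coordinate
$B$ of $y(D_i)$. Its variance is
$n_i^2\,p(1-p)/t=|D_i\cap B|\,|D_i\setminus B|/t$. Thus
\[
\mathbb E\sum_i\|y(D_i)-z_i\|^2
=\frac1t\sum_{j=1}^l\Bigl(\sum_i\sum_{B\in\pi_j}
|D_i\cap B|\,|D_i\setminus B|\Bigr).
\]
The sum in parentheses counts the ordered pairs that $\cD$ co-clusters and
$\pi_j$ separates, so it is at most $2d(\cD,\pi_j)$. The expectation is
therefore at most $\frac2t\cost(\cD)$, and some outcome does not exceed the
expectation.
\end{proof}

\begin{Thm}
\label{thm:ptas}
For every fixed $k\ge1$, \textsc{$k$-Min-CC} has a deterministic PTAS. For fixed
$\epsilon>0$, Algorithm~\ref{alg:ptas} returns a $k$-clustering of cost at most
$1+\epsilon$ times the optimum, using
$O\bigl(ln^2+n^{k\lceil2/\epsilon\rceil+k+2}\bigr)$ arithmetic operations.
\end{Thm}

\begin{proof}
Some iteration uses the sizes of $\cD$ and the sequences given by
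Lemma~\ref{lem:sample}. By Lemma~\ref{lem:match}, it finds a clustering of cost
at most $(1+2/t)\cost(\cD)\le(1+\epsilon)\cost(\cD)$.

The values $s(u,v)$ are computed once, in $O(ln^2)$ operations. There are at
most $(n+1)^{k-1}n^{kt}$ iterations. Each needs $O(n^3)$ operations to compute
the weights, the matching and the cost from these values. After multiplication
by $t$ the weights are integers between $0$ and $tln$, so the bit complexity is
polynomial as well.
\end{proof}

\section{NP-hardness}
\label{sec:hard}

We now fix $k,l\ge2$ and show that \textsc{$k$-Min-CC}$(l)$ is NP-hard.
Following~\cite{BDD}, we reduce from \textsc{Minimum Bisection}, and represent
vertices by large sets and edges by pairs. An instance of \textsc{Minimum
Bisection} is a graph $G=(U,E)$ with $2q$ vertices and $m$ edges, and an integer
$b$ with $0\le b\le m$. A \emph{bisection} divides $U$ into two sets of $q$
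vertices, and its \emph{width} is the number of edges between them. Deciding
whether $G$ has a bisection of width at most $b$ is NP-complete~\cite{GJS}.

We first rewrite the cost as an imbalance term plus a cut term. Let $\cut(\cC)$
be the sum of $s(u,v)$ over the unordered pairs separated by $\cC$, and let
$K=\frac{ln^2}{2k}-\frac12\sum_{B\in\cB}|B|^2$.

\begin{Obs}
\label{obs:cut}
Every $k$-clustering $\cC$ satisfies
\[
\cost(\cC)=K+\frac l2\sum_i\Bigl(|C_i|-\frac nk\Bigr)^2+2\cut(\cC).
\]
\end{Obs}

\begin{proof}
Since $\langle y(u),y(v)\rangle=s(u,v)$, we have
\[
\sum_i\|y(C_i)\|^2=\|y(V)\|^2-2\cut(\cC)=\sum_{B\in\cB}|B|^2-2\cut(\cC).
\]
Also $\sum_i|C_i|^2=n^2/k+\sum_i(|C_i|-n/k)^2$. Substitute both into
Observation~\ref{obs:cost}.
\end{proof}

Let $M=m+2$. The universe $V$ is the union of the following disjoint
\emph{groups}: a set $X_a$ of size $M$ for each $a\in U$, and $k-2$ further sets
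$Z_1,\dots,Z_{k-2}$ of size $qM$. Thus $n/k=qM$. Each of $\pi_1,\dots,\pi_{l-1}$
is the partition into groups. For each edge $\{a,a'\}\in E$, the partition
$\pi_l$ contains a pair made of one element of $X_a$ and one of $X_{a'}$. These
pairs can be chosen disjoint because $M\ge m$. All other sets of $\pi_l$ are
singletons.

Call a $k$-clustering \emph{standard} if it splits no group and all its clusters
have size $qM$.

\begin{Lem}
\label{lem:standard}
A $k$-clustering $\cC$ that is not standard has cost greater than $K+2m$.
\end{Lem}

\begin{proof}
Both terms added to $K$ in Observation~\ref{obs:cut} are nonnegative. If $\cC$
splits a group, then it separates at least $M-1$ pairs that $\pi_1$ co-clusters,
so $2\cut(\cC)\ge2(M-1)>2m$. Otherwise all cluster sizes are multiples of $M$,
and one of them differs from $qM$. The imbalance term is then at least
$\frac l2M^2\ge M^2>2m$.
\end{proof}

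\begin{Thm}
\label{thm:hard}
For all fixed $k\ge2$ and $l\ge2$, \textsc{$k$-Min-CC}$(l)$ is NP-hard.
\end{Thm}

\begin{proof}
In a standard clustering $\cC$, each of $Z_1,\dots,Z_{k-2}$ is a whole cluster,
and the other two clusters consist of $q$ groups $X_a$ each. So $\cC$ determines
a bisection of $G$, and every bisection arises in this way. The separated pairs
with $s(u,v)>0$ are exactly the pairs representing edges that cross the
bisection, and each has $s(u,v)=1$. By Observation~\ref{obs:cut},
$\cost(\cC)=K+2w$, where $w$ is the width of the bisection.

Since $b\le m$, Lemma~\ref{lem:standard} now shows that a $k$-clustering of cost
at most $K+2b$ exists if and only if $G$ has a bisection of width at most $b$.
The instance and the number $K$ can be computed in polynomial time.
\end{proof}

\section{Conclusions}

The PTAS and the NP-hardness of \textsc{$k$-Min-CC} both follow from one formula
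for the cost. The PTAS depends on the similarities $s(u,v)$ being inner
products, which makes the term discarded in Lemma~\ref{lem:match} a sum of
squares. General instances of \textsc{Minimum Correlation Clustering} lack this
property, so our argument does not replace those of~\cite{GG,KS,CW} in their
wider settings. We have also favored simplicity over speed: the exponent of $n$
in Theorem~\ref{thm:ptas} grows with $k/\epsilon$, whereas the randomized scheme
of~\cite{KS} is quadratic in $n$.

\begin{thebibliography}{99}

\bibitem{ACN}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM}, 55(5), 2008.

\bibitem{Azgor}
S.~R. Azgor, D.~Chakraborty, K.~Chatterjee, D.~Das, and T.-L. Nguyen.
Consensus clustering: online and fully dynamic.
arXiv:2612.11343, 2026.

\bibitem{BDD}
P.~Bonizzoni, G.~Della Vedova, and R.~Dondi.
A PTAS for the minimum consensus clustering problem with a fixed number of
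clusters. arXiv:0907.1840, 2009.

\bibitem{BDDJ}
P.~Bonizzoni, G.~Della Vedova, R.~Dondi, and T.~Jiang.
On the approximation of correlation clustering and consensus clustering.
\emph{J. Comput. Syst. Sci.}, 74(5):671--696, 2008.

\bibitem{CW}
T.~Coleman and A.~Wirth.
A polynomial time approximation scheme for $k$-consensus clustering.
In \emph{Proc. SODA}, 2010.

\bibitem{FKKR}
W.~Fernandez de la Vega, M.~Karpinski, C.~Kenyon, and Y.~Rabani.
Approximation schemes for clustering problems.
In \emph{Proc. STOC}, 2003.

\bibitem{FS}
V.~Filkov and S.~Skiena.
Integrating microarray data by consensus clustering.
\emph{Int. J. Artif. Intell. Tools}, 13(4):863--880, 2004.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theor. Comput. Sci.}, 1(3):237--267, 1976.

\bibitem{GG}
I.~Giotis and V.~Guruswami.
Correlation clustering with a fixed number of clusters.
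\emph{Theory of Computing}, 2:249--266, 2006.

\bibitem{GH}
N.~Guttmann-Beck and R.~Hassin.
Approximation algorithms for min-sum $p$-clustering.
\emph{Discrete Appl. Math.}, 89:125--142, 1998.

\bibitem{IKI}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based
$k$-clustering. In \emph{Proc. Symposium on Computational Geometry}, 1994.

\bibitem{KS}
M.~Karpinski and W.~Schudy.
Linear time approximation schemes for the Gale--Berlekamp game and related
minimization problems. In \emph{Proc. STOC}, 2009. arXiv:0811.3244.

\bibitem{Mirkin}
B.~Mirkin.
\emph{Mathematical Classification and Clustering}. Kluwer, 1996.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{TJP}
A.~Topchy, A.~K. Jain, and W.~Punch.
Clustering ensembles: models of consensus and weak partitions.
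\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 27(12):1866--1881, 2005.

\end{thebibliography}

\end{document}
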